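# The Approximation Threshold of Multiway Partition for Linear Polymatroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone submodular multiway partition (Mono-Sub-MP) asks for a partition $V_1,\dots,V_k$ of a ground set that separates $k$ terminals and minimizes $\sum_i f(V_i)$, where $f$ is monotone and submodular. We characterize its approximability when $f$ is the dimension function of a family of rational subspaces. In matrix form, the task is to partition the rows of a matrix, with a prescribed set of terminal rows in each part, so as to minimize the sum of the ranks.

Let $\gamma_{\rm lin}$ be the integrality gap of the Lovász extension relaxation on these instances. For every constant $\epsilon>0$, we give a randomized polynomial-time $(\gamma_{\rm lin}+\epsilon)$-approximation for any number of terminals. We show that a $(\gamma_{\rm lin}-\epsilon)$-approximation needs exponentially many rank queries. We also show that it is NP-hard for explicit matrices under the Unique Games Conjecture, of which a proof was recently released.

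Both lower bounds come from a tensor product construction that turns every integrality gap instance with a linear cost function into a hardness result with the same ratio. The construction needs no symmetry and allows arbitrary assignment costs. We do not determine $\gamma_{\rm lin}$ numerically. It is known to be at most $4/3$, and we show that it exceeds $1.212$.

## 1 Introduction

A *polymatroid* is a monotone submodular function $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. An instance of Mono-Sub-MP consists of a polymatroid, accessed through an evaluation oracle, and terminals $t_1,\dots,t_k\in V$. Its optimum is
$$\mathrm{OPT}=\min\Big\{\sum_{i=1}^k f(V_i):\ V_1,\dots,V_k\text{ partition }V,\ t_i\in V_i\ \ \forall i\in[k]\Big\}.$$
A polymatroid is *linear* if there are subspaces $E_v$ of a finite-dimensional rational vector space with $f(X)=\dim\sum_{v\in X}E_v$. This paper concerns the linear case, which we state in matrix form.

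> **Linear-MP.** Given a rational matrix and disjoint nonempty sets $T_1,\dots,T_k$ of rows, partition the rows into $V_1,\dots,V_k$ with $T_i\subseteq V_i$ so as to minimize $\sum_i\operatorname{rank}(V_i)$.

Merging each $T_i$ into one element gives an instance of Mono-Sub-MP with a linear polymatroid. Conversely, a subspace can be replaced by many rows in general position inside it (Lemma 3.3).

**Motivations and Connections.** Bi, Chandrasekaran, and Joshi [BCJ24] motivate Mono-Sub-MP by partitioning problems for matrices, matroids, and hypergraphs. Their matrix problem is the case $|T_i|=1$ of Linear-MP. In that case, isolating $k-1$ terminals is optimal up to an additive $k-1$. Our lower bounds concern the version with terminal sets. Coverage functions of graphs and hypergraphs are linear as well, with coordinate subspaces $E_v$.

**Approximability.** The Lovász extension of $f$ is $\hat f(z)=\int_0^\infty f(\{v:z_v\ge\theta\})\,d\theta$ for $z\in\mathbb R_{\ge0}^V$. For a polymatroid it is monotone, positively homogeneous, and subadditive. Chekuri and Ene [CE11] introduced the following relaxation, which is solvable in polynomial time. We write $x_i=x(\cdot,i)$.
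$$\mathrm{LP}=\min\Big\{\sum_{i=1}^k\hat f(x_i):\ x\ge0,\ \ \sum_{i=1}^k x(v,i)=1\ \ \forall v,\ \ x(t_i,i)=1\ \ \forall i\Big\}.\tag{Rel}$$
For a class $\mathcal C$ of polymatroids, the *integrality gap* $\gamma(\mathcal C)$ is the least $\gamma$ such that $\mathrm{OPT}\le\gamma\cdot\mathrm{LP}$ for all $f\in\mathcal C$ and all choices of terminals. We write $\gamma_{\rm lin}$ for the linear polymatroids and $\gamma_{\rm all}$ for all polymatroids.

Greedy splitting gives a $(2-2/k)$-approximation for Mono-Sub-MP [ZNI05]. The factor was improved to $4/3$ in [BCJ24] by rounding (Rel), so $\gamma_{\rm lin}\le\gamma_{\rm all}\le4/3$. The same paper proves an oracle lower bound of $10/9$, and Unique Games hardness of $1.00074$ for graph coverage. This leaves open whether (Rel) is the right relaxation. It also leaves open whether an algorithm can do better when it sees a matrix and may use linear algebra.

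The general hardness frameworks do not answer these questions. For graph multiway cut, the gap of (Rel) is the Unique Games threshold [MNRS08]. For other minimization CSPs, the theorem of Ene, Vondrák, and Wu [EVW13] starts from a gap for the Basic LP, which is in general stronger than (Rel). Oracle lower bounds start from a *symmetry gap* [Von13, EVW13, BCJ24]. This is also true of the recent theorem of Elmachtoub, Natura, and Neuwohner [ENN26] for allocation problems with matroid rank costs. These frameworks need cheap *integral* solutions, either locally or in a symmetric instance. A solution to (Rel) provides only a chain of level sets for each part, and these chains need not fit together into partitions.

### 1.1 Results and Techniques

Our main result is that (Rel) is optimal for Linear-MP, and that seeing the matrix does not help.

**Theorem 1.1.** *Let $\epsilon>0$ be a constant.*

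1. *Linear-MP has a randomized polynomial-time algorithm with expected approximation factor $\gamma_{\rm lin}+\epsilon$. The algorithm uses only rank queries, and $k$ is part of the input.*
2. *Every $(\gamma_{\rm lin}-\epsilon)$-approximation algorithm that accesses the matrix through rank queries needs $2^{\Omega(n)}$ queries on matrices with at most $n$ rows.*
3. *Under the Unique Games Conjecture, approximating Linear-MP within $\gamma_{\rm lin}-\epsilon$ is NP-hard when the matrix is given explicitly.*

A proof of Khot's Unique Games Conjecture (UGC) [Kho02] appeared in the preprint [OAI26]. With it, our NP-hardness statements are unconditional. We keep the hypothesis visible to show where it is used.

The lower bounds hold for a wider family of problems. An *allocation instance* $\mathcal I=(V,k,f,c)$ has a polymatroid $f$ and assignment costs $c(v,i)\in\mathbb Q_{\ge0}\cup\{\infty\}$, with at least one finite cost for each $v$. An assignment $\sigma:V\to[k]$ costs
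$$\sum_i f(\sigma^{-1}(i))+\sum_v c(v,\sigma(v)).$$
The relaxation $\mathrm{LP}(\mathcal I)$ minimizes $\sum_i\hat f(x_i)+\sum_{v,i}c(v,i)x(v,i)$ over fractional assignments, with $0\cdot\infty=0$. Multiway partition is the case where $c(t_i,j)=\infty$ for $j\neq i$ and all other costs are zero. Submodular facility location is the case of metric costs.

A *matrix instance over $\mathcal I$* is an allocation instance with the same $k$, whose polymatroid is the rank function on the rows of a rational matrix, and in which the cost vector of each row is a positive multiple of some $c(v,\cdot)$.

**Theorem 1.2.** *Let $\mathcal I$ be a fixed allocation instance with a linear polymatroid, and let $\alpha\ge1$ satisfy $\mathrm{OPT}(\mathcal I)>\alpha\cdot\mathrm{LP}(\mathcal I)$. Then the following hold for matrix instances over $\mathcal I$.*

1. *In the rank oracle model, finding an $\alpha$-approximate solution with constant probability needs $2^{\Omega(n)}$ queries on instances with at most $n$ rows.*
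2. *Under the UGC, approximating the optimum within $\alpha$ is NP-hard for explicit matrices.*

The idea is that a fractional solution becomes an integral one after a tensor product. Replace $E_v$ by $E_v\otimes\mathbb Q^N$, and give each part $i$ its own generic flag $F_i(1)\subset F_i(2)\subset\cdots$ in $\mathbb Q^N$. Since $\sum_i x(v,i)=1$, we have
$$E_v\otimes\mathbb Q^N=\bigoplus_{i=1}^k E_v\otimes F_i\big(Nx(v,i)\big).$$
The pieces with index $i$, taken over all $v$, span a space of dimension exactly $N\hat f(x_i)$. So splitting the elements in this way costs $N\cdot\mathrm{LP}$, while keeping them whole costs at least $N\cdot\mathrm{OPT}$. A similar effect lets network coding attain the bidirected cut bound for Steiner tree [AC04].

It remains to hide the splitting. In the oracle model we choose generic rows from randomly labeled pieces. The comparison with a reference function on balanced queries follows the pattern of [Von13] and is close to the argument in [ENN26]. For explicit matrices we take the $R$-th tensor power of $\mathbb Q^N$. This gives $R$ cheap splittings of the same set of elements, which serve as the dictators of a long code. The soundness analysis uses random subcubes, as in [BK09].

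The matching algorithm works for every polymatroid. Write $f(X\mid C)=f(X\cup C)-f(C)$. Call a class $\mathcal C$ of polymatroids *closed* if it has the following properties.

- **(C1)** If $f\in\mathcal C$ has ground set $V$, and $C$ and $S_u$ $(u\in U)$ are subsets of $V$, then the function $X\mapsto f(\bigcup_{u\in X}S_u\mid C)$ on the finite set $U$ is in $\mathcal C$.
- **(C2)** The sum of two members with the same ground set is a member.
- **(C3)** For all finite sets $Y\subseteq U$, the function $X\mapsto\mathbf 1[X\cap Y\ne\emptyset]$ on $U$ is a member.

Linear polymatroids form a closed class: use quotients for (C1) and direct sums for (C2). The classes of coverage functions and of all polymatroids are also closed.

**Theorem 1.3.** *For every constant $\epsilon>0$ there is a randomized polynomial-time algorithm for Mono-Sub-MP with the following guarantee. For every closed class $\mathcal C$ containing the input function, its expected cost is at most $(\gamma(\mathcal C)+\epsilon)\cdot\mathrm{LP}$.*

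For fixed $k$, one can merge elements with similar fractional assignments and enumerate, as in [RS09]. The difficulty is that $k$ is unbounded. We hash the terminals into a constant number of buckets. Separating the parts within a bucket afterwards can be expensive, because they may share most of their cost. We show that this sharing almost disappears after conditioning on a cheap set, by a pigeonhole argument like the one in correlation rounding [BRS11]. We then show that one rounding scheme pays for both the conditioned cost and the shared cost at the optimal rate.

Theorem 1.1 follows from Theorems 1.2 and 1.3. They also reduce numerical lower bounds to the construction of gap instances.

**Theorem 1.4.** *We have $\gamma_{\rm lin}\ge1+\dfrac{4}{7+14\ln(7/3)}>1.212$. Moreover, there is a linear instance with three terminals and six elements whose gap is at least $10/9$.*

In particular, the bound $10/9$, which [BCJ24] obtain as $k\to\infty$, already holds for $k=3$. Table 1 summarizes the results. We do not determine the numerical value of $\gamma_{\rm lin}$, nor whether $\gamma_{\rm lin}=\gamma_{\rm all}$.

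| Problem | Bounds from [BCJ24] | Lower bound here | Upper bound here |
|---|---|---|---|
| Linear-MP, explicit matrix | $1.00074$ and $4/3$ | $\gamma_{\rm lin}>1.212$ | $\gamma_{\rm lin}$ |
| Linear-MP, rank oracle | upper bound $4/3$ | $\gamma_{\rm lin}$ | $\gamma_{\rm lin}$ |
| Mono-Sub-MP, evaluation oracle | $10/9$ and $4/3$ | $\gamma_{\rm lin}$ | $\gamma_{\rm all}$ |

*Table 1. Bounds up to an arbitrarily small $\epsilon$. The lower bounds in the first row use the UGC, and $1.00074$ is inherited from graph coverage.*

## 2 Approximation Algorithm

This section proves Theorem 1.3. For positive integers $D$ and $m$, let
$$G_m=\Big\{y\in\tfrac1D\mathbb Z_{\ge0}^{\{0,\dots,m\}}:\ \sum_{g=0}^m y_g=1\Big\}.$$
A *labeling* is a map $\ell:G_m\to\{0,\dots,m\}$ with $\ell(e_g)=g$ for every unit vector $e_g$. For $g\in[m]$, its *threshold* is $\theta_g=\min\{y_g:\ell(y)=g\}$. The labeling is *proper* if $\theta_1,\dots,\theta_m$ are positive. Label $0$ will collect the leftover elements.

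**Algorithm 1.** Let $L=\lceil12/\epsilon\rceil$.

1. Compute an optimum solution $x^*$ of (Rel).
2. For $D\in\{2,4,\dots,2^L\}$, put $x_i=\lfloor Dx_i^*\rfloor/D$ for $i\in[k]$, and $x_0=\mathbf 1-\sum_{i\ge1}x_i$. Keep the $D$ that minimizes $\Lambda=\sum_{i=0}^k\hat f(x_i)$. For $i\in[k]$, let $B_i$ be the support of $x_i$.
3. Put $m=(LD)^2$ and choose a uniformly random map $\beta:[k]\to[m]$. Let $Z$ be the union of the sets $B_i\cap B_j$ over all $i\ne j$ with $\beta(i)=\beta(j)$.
4. For $v\notin Z$, define $y(v)\in G_m$ by $y_0(v)=x(v,0)$ and $y_g(v)=\sum_{i:\beta(i)=g}x(v,i)$.
5. For each proper labeling $\ell$, put $W_g=\{v\notin Z:\ell(y(v))=g\}$. Let $V_i=W_{\beta(i)}\cap B_i$ for $i\in[k]$, and $V_0=W_0\cup Z$. Form the candidate $(V_0\cup V_1,V_2,\dots,V_k)$.
6. Return the cheapest candidate.

Since $\ell$ is proper, an element of $W_g$ with $g\ge1$ lies in exactly one $B_i$ with $\beta(i)=g$. Also, $t_i\notin Z$ and $y(t_i)=e_{\beta(i)}$. So every candidate is a feasible partition. The number of labelings is bounded in terms of $\epsilon$ alone, so the running time is polynomial.

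For the analysis, fix a closed class $\mathcal C$ containing $f$, and put $\gamma=\gamma(\mathcal C)\le4/3$. We first bound the loss in Step 2.

**Lemma 2.1.** $\Lambda\le(1+2/L)\,\mathrm{LP}$.

*Proof.* The function $\psi(t)=\sum_i f(\{v:x^*(v,i)\ge t\})$ is nonincreasing, and $\int_0^1\psi=\mathrm{LP}$. For each $D$ we have $x_0\le\sum_i\min\{x_i^*,1/D\}$, so $\hat f(x_0)\le\int_0^{1/D}\psi$. Furthermore,
$$\sum_{i\ge1}\hat f(x_i)=\frac1D\sum_{j=1}^D\psi(j/D)\le2\int_{1/(2D)}^{1/D}\psi+\int_{1/D}^1\psi .$$
The $L$ intervals $(1/(2D),1/D]$ are disjoint, so $\psi$ has integral at most $\mathrm{LP}/L$ on one of them. ∎

Next, we show that there is a random labeling that attains the integrality gap and rarely has small thresholds. It is used only in the analysis. Let $\mathbf y_g\in\mathbb R^{G_m}$ denote the coordinate function $y\mapsto y_g$.

**Lemma 2.2.** *There is a random labeling $\ell$ of $G_m$ such that*

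1. *$\mathbb E\sum_{g=0}^m h(\ell^{-1}(g))\le\gamma\sum_{g=0}^m\hat h(\mathbf y_g)$ for every $h\in\mathcal C$ with ground set $G_m$, and*
2. *$\Pr[\theta_g\le t]\le\gamma t$ for all $g\in[m]$ and $t\ge0$.*

*In particular, $\ell$ is proper with probability one.*

*Proof.* Fix $K\ge m$. For $h\in\mathcal C$ on $G_K$, let $a(h)$ be the vector indexed by the labelings $\ell$ of $G_K$ with entries
$$\sum_{g=0}^K h(\ell^{-1}(g))-\gamma\sum_{g=0}^K\hat h(\mathbf y_g).$$
The functions $\mathbf y_g$ are feasible for (Rel) with terminals $e_0,\dots,e_K$, so $a(h)$ has a nonpositive entry. The map $a$ is additive. By (C2), scaling, and continuity, every vector in the convex cone generated by the $a(h)$ has a nonpositive entry.

Separating this cone from the open positive orthant gives a probability vector whose inner product with every $a(h)$ is nonpositive. This is a random labeling $\ell^K$ of $G_K$ with property 1. By (C1), we may average over all permutations of $1,\dots,K$, acting simultaneously on coordinates and labels. So we may assume that the distribution of $\ell^K$ is invariant under these permutations.

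Identify $G_m$ with the points of $G_K$ supported on $\{0,\dots,m\}$. Restrict $\ell^K$ to $G_m$ and replace all labels above $m$ by $0$. The result has property 1. To see this, apply property 1 of $\ell^K$ to $X\mapsto h(X\cap G_m)$. The coordinates above $m$ contribute nothing to the right side, and merging labels does not increase the left side.

For property 2, it suffices by symmetry to consider $g=m$. Let $Y=\{y\in G_K:y_j\le t\text{ for all }j\ge m\}$. Property 1 of $\ell^K$, applied to the function in (C3), gives
$$\mathbb E\,|\ell^K(Y)|\le\gamma\big(m+(K-m+1)t\big).$$
For $m\le j\le K$, let $\mathcal E_j$ be the event that some $y$ supported on $\{0,\dots,m-1,j\}$ has $y_j\le t$ and $\ell^K(y)=j$. These events have equal probability, $\mathcal E_j$ implies $j\in\ell^K(Y)$, and $\mathcal E_m$ is the event $\theta_m\le t$ for the restricted labeling. Hence
$$\Pr[\theta_m\le t]\le\gamma t+\frac{\gamma m}{K-m+1}.$$
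There are finitely many labelings of $G_m$, so the restricted distributions have a limit point as $K\to\infty$. It has both properties. ∎

We now find a cheap set $C$ such that, after conditioning on $C$, the sets $B_i$ within a bucket share almost no cost. Put $B(Q)=\bigcup_{i\in Q}B_i$ and
$$\Delta_g=\sum_{i:\beta(i)=g}f(B_i\mid C)-f\big(B(\beta^{-1}(g))\mid C\big),\qquad\Delta=\sum_{g=1}^m\Delta_g.$$

**Lemma 2.3.** *There is a random set $C\subseteq V$, independent of $\beta$, with $\mathbb E f(C)\le\Lambda/L$ and $\mathbb E\Delta\le\Lambda/L$.*

*Proof.* Since $x_i\ge\mathbf 1_{B_i}/D$, we have $\sum_i f(B_i)\le D\Lambda$. Let $R_p\subseteq[k]$ contain each index independently with probability $p$, and let
$$\phi(p)=\sum_i\mathbb E f(B_i\mid B(R_p)).$$
Then $0\le\phi\le D\Lambda$. By telescoping, some $p\in\{0,1/m,\dots,(LD-1)/m\}$ has $\phi(p)-\phi(p+1/m)\le\Lambda/L$. Take $C=B(R_p)$. Then $\mathbb Ef(C)\le pD\Lambda\le\Lambda/L$.

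Let $Q_i=\{j\ne i:\beta(j)=\beta(i)\}$. Adding the sets of each bucket one at a time and using submodularity gives
$$\sum_g f\big(B(\beta^{-1}(g))\mid C\big)\ge\sum_i f\big(B_i\mid B(R_p\cup Q_i)\big).$$
The set $R_p\cup Q_i$ contains each index independently with probability at most $p+1/m$. So the right side has expectation at least $\phi(p+1/m)$, and $\mathbb E\Delta\le\phi(p)-\phi(p+1/m)$. ∎

*Proof of Theorem 1.3.* Fix $\beta$ and $C$, and draw $\ell$ from Lemma 2.2. Write $f=f_C+s$, where $f_C(X)=f(X\mid C)$ and $s(X)=f(C)-f(C\mid X)$. The function $f_C$ is a polymatroid. The function $s$ is nonnegative and monotone, with $s(\emptyset)=0$. Defining $\hat s$ by the same integral as $\hat f$, we have $\hat f=\hat f_C+\hat s$. We prove four estimates.

*The leftover part.* Let $Z_g$ be the set of elements that lie in at least two sets $B_i$ of bucket $g$. The first two level sets of $\sum_{\beta(i)=g}\mathbf 1_{B_i}$ are $B(\beta^{-1}(g))$ and $Z_g$. Subadditivity of $\hat f_C$ therefore gives $f_C(Z_g)\le\Delta_g$. Since $Z=\bigcup_g Z_g$,
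$$f(V_0)\le f(C)+f_C(W_0)+\Delta.\tag{1}$$

*Separating a bucket.* The quantity $\sum_i f_C(X_i)-f_C(\bigcup_i X_i)$ is nondecreasing in each $X_i$, by submodularity and monotonicity. Since $V_i\subseteq B_i$, it follows that
$$\sum_{i=1}^k f_C(V_i)\le\sum_{g=1}^m f_C(W_g)+\Delta.\tag{2}$$

*The conditioned cost.* The function $h(Y)=f_C(\{v\notin Z:y(v)\in Y\})$ is in $\mathcal C$ by (C1). It satisfies $\hat h(\mathbf y_0)\le\hat f_C(x_0)$ and $\hat h(\mathbf y_g)\le\sum_{\beta(i)=g}\hat f_C(x_i)$. Property 1 of Lemma 2.2 gives
$$\mathbb E_\ell\sum_{g=0}^m f_C(W_g)\le\gamma\sum_{i=0}^k\hat f_C(x_i).\tag{3}$$

*The shared cost.* For $i\in[k]$ and $t>0$, let $\psi_i(t)=s(\{v:x(v,i)\ge t\})$. Every $v\in V_i$ has $x(v,i)=y_{\beta(i)}(v)\ge\theta_{\beta(i)}$, so $s(V_i)\le\psi_i(\theta_{\beta(i)})$. The function $\psi_i$ is nonincreasing, so each set $\{t>0:\psi_i(t)>r\}$ is empty or an interval starting at $0$. Property 2 gives
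$$\mathbb E_\ell\,s(V_i)\le\int_0^\infty\Pr[\psi_i(\theta_{\beta(i)})>r]\,dr\le\gamma\int_0^\infty\psi_i(t)\,dt=\gamma\,\hat s(x_i).\tag{4}$$

By (1)–(4) and subadditivity, the cheapest candidate costs at most $\gamma\Lambda+f(C)+2\Delta$. Take the expectation over $\beta$ and $C$. By Lemmas 2.1 and 2.3, the expected cost is at most
$$(\gamma+3/L)(1+2/L)\,\mathrm{LP}\le(\gamma+12/L)\,\mathrm{LP}\le(\gamma+\epsilon)\,\mathrm{LP}.\qquad∎$$

## 3 Inapproximability

We prove Theorem 1.2 in Sections 3.1–3.3 and Theorem 1.4 in Section 3.4.

In Sections 3.1–3.3, fix $\mathcal I=(V,k,f,c)$, subspaces $E_v\subseteq E$ representing $f$, and a rational optimum solution $x$ of the relaxation. We write OPT and LP for the values of $\mathcal I$. Since $\mathrm{OPT}>\mathrm{LP}$, the function $f$ is not identically zero, so $f(V)\ge1$. Let $\epsilon>0$ be small, with $1/\epsilon$ an integer. The constants in $O(\epsilon)$ depend only on $\mathcal I$.

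### 3.1 Splitting Elements by Tensor Products

Our first lemma expresses the Lovász extension as a dimension.

**Lemma 3.1.** *Let $L_v\subseteq\mathbb Q^N$ $(v\in V)$ be subspaces, and put $z_v=\dim(L_v)/N$. Then*
$$\dim\sum_{v\in V}E_v\otimes L_v\ \ge\ N\hat f(z),$$
*with equality if the $L_v$ form a chain under inclusion.*

*Proof.* Number the elements $1,2,\dots$ so that $z_1\ge z_2\ge\cdots$. Choose $E'_j\subseteq E_j$ such that $E_1+\dots+E_j=E'_1\oplus\dots\oplus E'_j$ for all $j$. The spaces $E'_j\otimes L_j$ are independent, and their total dimension is
$$N\sum_j z_j\big(f([j])-f([j-1])\big)=N\hat f(z).$$
This proves the inequality. In a chain, $L_j\subseteq L_r$ for $r\le j$. Then $E_j\otimes L_j\subseteq\bigoplus_{r\le j}E'_r\otimes L_r$, which gives equality. ∎

For a given $N$, take vectors $p_{i,j}$ $(i\in[k],\ j\in[2N])$ of the form $(1,q,\dots,q^{N-1})$ with distinct integers $q$. Any $N$ of them form a basis of $\mathbb Q^N$. Put $F_i(d)=\operatorname{span}\{p_{i,1},\dots,p_{i,d}\}$ for $0\le d\le2N$. For fixed $i$ these spaces form a chain, and
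$$\dim\sum_i F_i(d_i)=\min\Big\{N,\sum_i d_i\Big\}.\tag{5}$$

Our constructions make many copies of each element. The next lemma selects one part for the original element.

**Lemma 3.2.** *In an allocation instance, suppose that each element $v$ has a distribution $\mu_v$ on the parts of finite cost. Then there is an assignment $\sigma$ such that, for every $v$,*
$$\mu_v(\sigma(v))\ge\epsilon/k\qquad\text{and}\qquad\sum_i\mu_v(i)\,c(v,i)\ge(1-\epsilon)\,c(v,\sigma(v)).$$

*Proof.* The parts of mass at least $\epsilon/k$ have total mass at least $1-\epsilon$. Let $\sigma(v)$ be the cheapest of them. ∎

**Lemma 3.3.** *An allocation instance $\mathcal J$ with explicitly given rational subspaces can be converted in polynomial time into a matrix instance over $\mathcal J$ whose optimum lies between $(1-\epsilon)\mathrm{OPT}(\mathcal J)$ and $\mathrm{OPT}(\mathcal J)$.*

*Proof.* Replace an element with basis $b_1,\dots,b_d$ by the rows $\sum_r q^{r-1}b_r$ for $q=1,\dots,(k/\epsilon)\max\{d,1\}$. Divide its cost vector equally among these rows. Keeping the rows of each element together proves the upper bound.

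For the lower bound, take an assignment of the rows with finite cost, and apply Lemma 3.2 to the proportions in which the rows of each element are distributed. The selected part contains at least $d$ of these rows, and they span the original subspace. ∎

**Remark 3.4.** The construction relies on linearity. A polymatroid that has a tensor product with the uniform matroid $U_{2,3}$ must satisfy Ingleton's inequality [BGI+24, Theorem 3.16]; see also [LV81]. So such products are not available for all polymatroids.

### 3.2 Query Lower Bound from Integrality Gap

We use the following form of Rado's theorem [Rad42, Lov77]. For a finite family $(H_e)$ of rational subspaces, there are vectors $h_e\in H_e$ such that, for every index set $S$,
$$\operatorname{rank}(h_e:e\in S)=\min_{A\subseteq S}\Big(\dim\sum_{e\in A}H_e+|S\setminus A|\Big).$$
We call such vectors *generic*. Rado's theorem says that the right side is the largest possible rank for a single $S$. Attaining it is a nonempty Zariski-open condition, so one choice serves all $S$.

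Let $N$ be a large multiple of the denominators of $\epsilon$ and $x$, and put $M=kNf(V)/\epsilon$. We define two matrices with rows indexed by $V\times[M]$. In both, row $(v,j)$ has cost vector $(N/M)\,c(v,\cdot)$. For a set $S$ of rows, let $S_v=S\cap(\{v\}\times[M])$.

In the *reference matrix*, row $(v,j)$ is generic in $E_v\otimes\mathbb Q^N$. Its rank function is
$$r_0(S)=\min_{X\subseteq V}\Big(Nf(X)+\sum_{v\notin X}|S_v|\Big).\tag{6}$$

For the *planted matrix*, give each row $(v,j)$ an independent color $\chi(v,j)$, equal to $i$ with probability $x(v,i)$. Put $L_{v,i}=F_i\big((x(v,i)+\epsilon)N\big)$. Row $(v,j)$ is generic in $E_v\otimes L_{v,\chi(v,j)}$. If $S_{v,i}$ denotes the rows of $S_v$ with color $i$, the rank function is
$$r_\chi(S)=\min_{Z\subseteq V\times[k]}\Big(\dim\sum_{(v,i)\in Z}E_v\otimes L_{v,i}+\sum_{(v,i)\notin Z}|S_{v,i}|\Big).\tag{7}$$

Call $S$ *balanced* if $\big||S_{v,i}|-x(v,i)|S_v|\big|\le\epsilon N/(k|V|)$ for all $v$ and $i$. Since $M=O(N)$, Hoeffding's inequality shows that any fixed $S$ is balanced with probability $1-2^{-\Omega(N)}$.

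**Lemma 3.5.** *If $S$ is balanced, then $r_\chi(S)=r_0(S)$.*

*Proof.* Taking $Z=X\times[k]$ shows that $r_\chi(S)\le r_0(S)$. For the converse, fix $Z$. Let $Y$ be its projection to $V$, and put $s_v=\sum_{i:(v,i)\in Z}x(v,i)$. Define $z_v=\min\{1,s_v+\epsilon\}$ on $Y$ and $z_v=0$ elsewhere, and let $X=\{v:z_v=1\}$. By (5) and Lemma 3.1, the dimension in (7) is at least $N\hat f(z)$.

**Case 1.** Suppose $f(X)=f(Y)$. Then the dimension is at least $Nf(Y)$, and the second term of (7) is at least $\sum_{v\notin Y}|S_v|$. Their sum is at least $r_0(S)$.

**Case 2.** Suppose $f(X)<f(Y)$, so that $f(Y)\ge f(X)+1$. Let $z'_v=1$ on $X$ and $z'_v=s_v$ elsewhere. Then $z+\epsilon\mathbf 1_X=z'+\epsilon\mathbf 1_Y$. Evaluating $\hat f$ on both sides through their level sets gives
$$\hat f(z)+\epsilon f(X)=\hat f(z')+\epsilon f(Y).$$
So the dimension is at least $N\hat f(z')+\epsilon N$. Since $S$ is balanced and $z'_v\ge s_v$, the second term of (7) is at least $\sum_v(1-z'_v)|S_v|-\epsilon N$. The sum is therefore at least
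$$N\hat f(z')+\sum_v(1-z'_v)|S_v|.$$
This is the average, over $\theta\in(0,1]$, of the expression in (6) at the set $\{v:z'_v\ge\theta\}$. Hence it is at least $r_0(S)$. ∎

**Lemma 3.6.** *Every assignment costs at least $(1-\epsilon)N\cdot\mathrm{OPT}$ in the reference instance. If the set of all rows is balanced, the planted instance has optimum at most $N(\mathrm{LP}+O(\epsilon))$.*

*Proof.* Take an assignment of finite cost, and apply Lemma 3.2 to the proportions in which the rows of each $v$ are distributed. Part $i$ contains at least $\epsilon M/k=Nf(V)$ rows of every $v\in\sigma^{-1}(i)$. By (6), its rank is at least $Nf(\sigma^{-1}(i))$. The assignment costs total at least $(1-\epsilon)N\sum_v c(v,\sigma(v))$. This proves the first statement.

In the planted instance, assign each row to its color. Part $i$ lies in $\sum_v E_v\otimes L_{v,i}$. By the equality case of Lemma 3.1, its rank is at most $N(\hat f(x_i)+\epsilon f(V))$. Only pairs with $x(v,i)>0$ are used. By balance and $N\le M$, the assignment costs total at most $N\big(\sum_{v,i}c(v,i)x(v,i)+O(\epsilon)\big)$. ∎

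*Proof of Theorem 1.2(1).* Choose $\epsilon$ so small that the ratio of the two bounds in Lemma 3.6 exceeds $\alpha$. Consider an algorithm that makes at most $Q$ queries. Fix its random bits and run it on the reference instance. Its queries and its $k$ output parts do not depend on $\chi$. These sets, and the set of all rows, are all balanced with probability at least $1-(Q+k+1)2^{-\Omega(N)}$.

In that event, Lemma 3.5 shows that the algorithm has the same run and the same output cost on the planted instance. So its output is not $\alpha$-approximate. By averaging, there is a planted instance on which the algorithm succeeds with probability at most $(Q+k+1)2^{-\Omega(N)}$. The number of rows is $|V|M=\Theta(N)$, which completes the proof. ∎

By Markov's inequality, the lower bound also applies to algorithms whose guarantee holds in expectation.

### 3.3 NP-hardness from Integrality Gap

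A unique game consists of a bipartite multigraph on $U\cup W$ and a bijection $\pi_e:[R]\to[R]$ for each edge $e=(u,w)$. A labeling $\xi:U\cup W\to[R]$ satisfies $e$ if $\pi_e(\xi(u))=\xi(w)$. The UGC says that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases:

- some labeling satisfies at least a $1-\eta$ fraction of the edges;
- no labeling satisfies more than an $\eta$ fraction.

We may assume that all vertices of $U$ have the same degree [KR08] and that no vertex is isolated.

We need some notation for functions $\varphi:\Omega^R\to[0,1]$, where $\Omega$ is finite and carries the uniform measure. Let $\varphi=\sum_{A\subseteq[R]}\varphi_A$ be the orthogonal (Efron–Stein) decomposition. Put $\operatorname{Inf}_r(\varphi)=\sum_{A\ni r}\|\varphi_A\|_2^2$. For $\rho\in(0,1)$, the function $T_\rho\varphi=\sum_A\rho^{|A|}\varphi_A$ again takes values in $[0,1]$. For $a\in\Omega^R$ and $S\subseteq[R]$, let $a^S$ be $a$ with the coordinates in $S$ replaced by a symbol $*$. Below, $a$ is uniform, and $S$ contains each coordinate independently with probability $\epsilon$.

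The pair $(a_r,a^S_r)$ has maximal correlation at most $\sqrt{1-\epsilon}<1$. Mossel's theorem [Mos10, Theorem 1.14 and Proposition 1.15] therefore gives constants $\Gamma,\tau>0$, depending only on $|\Omega|$, $k$, and $\epsilon$, with the following property. If $\psi$ and $g$ take values in $[0,1]$, $\mathbb E\psi(a)\ge\epsilon/k$, $\mathbb Eg(a^S)\ge\epsilon$, and $\operatorname{Inf}_r(\psi)\le\tau$ for all $r$, then
$$\mathbb E[\psi(a)\,g(a^S)]\ge\Gamma.\tag{8}$$
We use the following consequence, a form of the "It Ain't Over Till It's Over" theorem [MOO10]. Put $\lambda=\Gamma/3$. Fix $\rho\in(0,1)$ so close to $1$ that $(1-\epsilon)^{j/2}(1-\rho^j)\le\lambda$ for all integers $j\ge0$.

**Lemma 3.7.** *If $\varphi:\Omega^R\to[0,1]$ has $\mathbb E\varphi\ge\epsilon/k$ and $\operatorname{Inf}_r(T_\rho\varphi)\le\tau$ for all $r$, then*
$$\Pr\big[\,\mathbb E[\varphi(a)\mid a^S]<\lambda\,\big]\le\epsilon.$$

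*Proof.* Let $g(a^S)$ be the indicator of this event, so that $\mathbb E[\varphi g]\le\lambda$. By orthogonality,
$$\big\|\mathbb E[\varphi-T_\rho\varphi\mid a^S]\big\|_2^2=\sum_A(1-\epsilon)^{|A|}(1-\rho^{|A|})^2\|\varphi_A\|_2^2\le\lambda^2.$$
Hence $\mathbb E[(T_\rho\varphi)\,g]\le2\lambda<\Gamma$. By (8), $\mathbb Eg<\epsilon$. ∎

**The reduction.** Let $N\ge2$ be a common denominator of $x$, and put
$$\Omega_v=\{(i,j):i\in[k],\ 1\le j\le Nx(v,i)\}.$$
Then $|\Omega_v|=N$, and $\{p_\omega:\omega\in\Omega_v\}$ is a basis of $\mathbb Q^N$. Take $\tau,\lambda,\rho$ as above for $|\Omega|=N$, and put $\kappa=\max_{j\ge1}j\rho^{2j}$. Choose $s$ with $(1-\lambda)^s\le\epsilon$. Then choose
$$\eta<\min\Big\{\frac\epsilon s,\ \frac{\epsilon\tau^2}{4\kappa k|V|}\Big\},$$
and let $R$ be given by the UGC. All these parameters are constants.

Put $P_\omega=\operatorname{span}\{p_\omega\}$ and $P_*=\mathbb Q^N$. For $b\in(\Omega_v\cup\{*\})^R$, let $P_b=P_{b_1}\otimes\dots\otimes P_{b_R}$. Then $P_a\subseteq P_{a^S}$, and for each $v$,
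$$(\mathbb Q^N)^{\otimes R}=\bigoplus_{a\in\Omega_v^R}P_a.\tag{9}$$

Given a unique game, we build an allocation instance $\mathcal J$. Its elements are the triples $(w,v,a)$ with $w\in W$, $v\in V$, and $a\in\Omega_v^R$. The cost vector of $(w,v,a)$ is $\nu(w)N^{-R}c(v,\cdot)$, where $\nu(w)$ is the fraction of the edges that are incident to $w$.

A random *test* $\mathcal T=(u,e_1,\dots,e_s,S)$ consists of a uniform vertex $u\in U$, independent uniform edges $e_1,\dots,e_s$ at $u$, and an independent set $S$ as above. In this test, the element $(w,v,a)$ receives the subspace
$$\sum_{j:\ e_j\text{ ends at }w}E_v\otimes P_{(a\circ\pi_{e_j})^S}\ \subseteq\ E\otimes(\mathbb Q^N)^{\otimes R},$$
where $(a\circ\pi)_r=a_{\pi(r)}$. Let $f^{\mathcal T}$ be $N^{-R}$ times the polymatroid of these subspaces. The polymatroid of $\mathcal J$ is $\mathbb E_{\mathcal T}f^{\mathcal T}$.

**Lemma 3.8.** *If some labeling $\xi$ satisfies at least a $1-\eta$ fraction of the edges, then $\mathrm{OPT}(\mathcal J)\le\mathrm{LP}+O(\epsilon)$.*

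*Proof.* Assign $(w,v,a)$ to part $i$ if $a_{\xi(w)}$ has the form $(i,j)$. The assignment costs total exactly $\sum_{v,i}c(v,i)x(v,i)$.

With probability at least $1-2\epsilon$, all edges of the test are satisfied and $\xi(u)\notin S$. In such a test, coordinate $\xi(u)$ of $(a\circ\pi_{e_j})^S$ equals $a_{\xi(w)}$. So, after reordering the tensor factors, the span of part $i$ is contained in
$$\Big(\sum_v E_v\otimes F_i\big(Nx(v,i)\big)\Big)\otimes(\mathbb Q^N)^{\otimes(R-1)}.$$
By Lemma 3.1, part $i$ then has $f^{\mathcal T}$-value at most $\hat f(x_i)$. In any other test, each part has value at most $f(V)$. ∎

**Lemma 3.9.** *If no labeling satisfies more than an $\eta$ fraction of the edges, then $\mathrm{OPT}(\mathcal J)\ge\mathrm{OPT}-O(\epsilon)$.*

*Proof.* Fix an assignment of $\mathcal J$ with finite cost. Let $\varphi_{w,v,i}(a)$ indicate that $(w,v,a)$ is in part $i$. For $u\in U$, define
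$$\varphi_{u,v,i}(a)=\mathbb E_{e=(u,w)}\ \varphi_{w,v,i}(a\circ\pi_e^{-1}).$$
Call $u$ *quiet* if $\operatorname{Inf}_r(T_\rho\varphi_{u,v,i})\le\tau$ for all $v,i,r$.

We first show that at least a $1-\epsilon$ fraction of $U$ is quiet. Give each $w$ the list of coordinates $r$ with $\operatorname{Inf}_r(T_\rho\varphi_{w,v,i})\ge\tau/2$ for some $v,i$. The influences of each $T_\rho\varphi_{w,v,i}$ sum to at most $\kappa$, so a list has at most $2\kappa k|V|/\tau$ entries. Label $w$ by a uniform entry of its list, if there is one.

Label each $u$ that is not quiet by a coordinate $r$ that witnesses this. Influences are convex and at most $1$, so $\pi_e(r)$ is on the list of $w$ for at least a $\tau/2$ fraction of the edges $e=(u,w)$. If more than an $\epsilon$ fraction of $U$ were not quiet, the expected fraction of satisfied edges would be at least $\epsilon\tau^2/(4\kappa k|V|)>\eta$, a contradiction.

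Put $\mu^u_v(i)=\mathbb E\varphi_{u,v,i}$. The cost of the assignment is the average, over $u\in U$, of the nonnegative quantity
$$\sum_i\mathbb E\big[f^{\mathcal T}(\text{part }i)\mid u\big]+\sum_{v,i}\mu_v^u(i)\,c(v,i).\tag{10}$$
Fix a quiet $u$, and obtain $\sigma:V\to[k]$ by applying Lemma 3.2 to the distributions $\mu^u_v$. The second sum in (10) is at least $(1-\epsilon)\sum_v c(v,\sigma(v))$.

Now fix $v$ and put $i=\sigma(v)$. Draw a test at $u$ and an independent uniform $a\in\Omega_v^R$. By Lemma 3.7, with probability at least $1-\epsilon$ the function $\varphi_{u,v,i}$ has average at least $\lambda$ on the subcube $\{a':(a')^S=a^S\}$.

Suppose that this holds. Call an edge $e=(u,w)$ *useful* if part $i$ contains $(w,v,a'\circ\pi_e^{-1})$ for some $a'$ in this subcube. At least a $\lambda$ fraction of the edges at $u$ are useful. So the test contains a useful edge with probability at least $1-(1-\lambda)^s\ge1-\epsilon$. When it does, the span of part $i$ contains $E_v\otimes P_{a^S}$, and hence $E_v\otimes P_a$.

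Thus, in expectation over the test, at most $2\epsilon N^R$ of the spaces $E_v\otimes P_a$ fail to lie in the span of part $\sigma(v)$. Each of them has dimension $f(\{v\})$. If we add these missing spaces to the span of part $i$ for all $v\in\sigma^{-1}(i)$, then by (9) its dimension becomes at least $N^Rf(\sigma^{-1}(i))$. Consequently,
$$\mathbb E\big[f^{\mathcal T}(\text{part }i)\mid u\big]\ge f(\sigma^{-1}(i))-2\epsilon\sum_{v\in\sigma^{-1}(i)}f(\{v\}).$$
So (10) is at least $(1-\epsilon)\mathrm{OPT}-2\epsilon|V|f(V)$ for every quiet $u$. Averaging over $u$ proves the lemma. ∎

*Proof of Theorem 1.2(2).* There are polynomially many tests. If $d$ is the degree of the vertices of $U$, the probability of each test is an integer multiple of $1/q$, where $q=|U|d^s\epsilon^{-R}$.

Multiply the whole objective of $\mathcal J$ by $qN^R$. Its polymatroid is then linear. It is represented by the direct sum of the test representations, with $\mathcal T$ repeated $q\Pr[\mathcal T]$ times, and this representation can be written down in polynomial time. Apply Lemma 3.3 to obtain a matrix instance over $\mathcal I$.

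By Lemmas 3.8 and 3.9, its optimum is at most $qN^R(\mathrm{LP}+O(\epsilon))$ in the first case of the UGC, and at least $qN^R(\mathrm{OPT}-O(\epsilon))$ in the second. For small $\epsilon$, the ratio of these values exceeds $\alpha$. ∎

*Proof of Theorem 1.1.* For part 1, merge each terminal set into one element and apply Theorem 1.3 to the class of linear polymatroids. For parts 2 and 3, choose a linear instance $\mathcal I$ of Mono-Sub-MP with $\mathrm{OPT}>(\gamma_{\rm lin}-\epsilon)\mathrm{LP}$, and apply Theorem 1.2. In both constructions, the rows derived from $t_i$ are forced into part $i$, and all finite assignment costs are zero. So the resulting instances belong to Linear-MP. ∎

### 3.4 Integrality Gap

We now prove Theorem 1.4, beginning with the small instance.

**Lemma 3.10.** *There is a linear instance with three terminals and six elements such that $\mathrm{LP}\le9/2$ and $\mathrm{OPT}\ge5$.*

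*Proof.* The non-terminals are the unit vectors $e_1,e_2,e_3\in\mathbb Q^3$. The terminals are $t_1=e_2+e_3$, $t_2=e_1+e_3$, and $t_3=e_1+e_2$. Assign half of $e_j$ to each part $i\ne j$. Each part has level sets of ranks $2$ and $1$, so $\mathrm{LP}\le9/2$.

A part with $0,1,2,3$ non-terminals has rank at least $1,2,2,3$, respectively. The non-terminals are distributed as $(3,0,0)$, $(2,1,0)$, or $(1,1,1)$. Each of these costs at least $5$. ∎

The larger instance also has one non-terminal for each pair of terminals. It is built from products of linear forms, an arrangement that also underlies the product-matrix codes of [RSK11]. We combine many dimensions so that no choice of the number of parts that pay for all their pairs is cheap.

**Construction.** Let $m$ be a multiple of $3$, and put $k=7m/3$ and $\omega=k!$. Define the integers $w_d=\omega/(d(d+1))$ for $m\le d<k$, and $w_k=\omega/k$. They satisfy
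$$\sum_{d\ge j}w_d=\frac{\omega}{\max\{j,m\}}\qquad(1\le j\le k).\tag{11}$$
The ambient space is a direct sum of *blocks*. For each $m\le d\le k$, there are $w_d$ blocks equal to the space of rational quadratic forms in $d$ variables. In each such block, fix linear forms $q_1,\dots,q_k$, any $d$ of which are independent.

For each pair $\{i,j\}\subseteq[k]$ there is a non-terminal. Its subspace is the direct sum, over all blocks, of the lines spanned by $q_iq_j$. For a set $X$ of pairs, let $E(X)$ be the sum of their subspaces.

Let $S_i$ be the direct sum, over all blocks, of the spaces of quadratic forms divisible by $q_i$. By (11), its dimension is
$$b=\sum_d d\,w_d=\omega(1+H),\qquad\text{where }H=\sum_{j=m+1}^k\frac1j.$$
The terminal $t_i$ is a subspace of $S_i$ of dimension $b-\omega$. We choose it in general position with respect to the finitely many spaces $S_i\cap E(X)$. Then
$$f(X\cup\{t_i\})=\min\big\{\,b-\omega+\dim E(X),\ \ \dim(S_i+E(X))\,\big\}.\tag{12}$$

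**Lemma 3.11.** *This instance has $\mathrm{LP}\le kb-\omega k/2$ and $\mathrm{OPT}\ge kb-\omega(m/2+6)$.*

*Proof.* Assign half of the pair $\{i,j\}$ to each of $i$ and $j$. For $0<\theta\le1/2$, the level set of part $i$ lies in $S_i$. For $1/2<\theta\le1$, it is $\{t_i\}$. This gives the bound on LP.

Now consider a partition in which part $i$ receives the set $X_i$ of pairs. Let $Q$ be the set of indices $i$ for which the first term attains the minimum in (12) at $X=X_i$, and put $n=|Q|$. For each $d$, choose $Q_d\subseteq Q$ of size $\min\{n,d-1\}$. Let $n_{i,d}$ be the number of pairs in $X_i$ that are contained in $Q_d$.

Consider a block with $d$ variables. The products $q_jq_l$ for pairs $\{j,l\}\subseteq Q_d$ are independent. So for $i\in Q$, the block contributes at least $n_{i,d}$ to $\dim E(X_i)$.

For $i\notin Q$, the forms indexed by $Q_d\cup\{i\}$ are independent. The same products therefore remain independent modulo the multiples of $q_i$. So the block contributes at least $d+n_{i,d}$ to $\dim(S_i+E(X_i))$.

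Summing over parts and blocks, the partition costs at least
$$kb-n\omega+\sum_d w_d\binom{\min\{n,d-1\}}2=kb-\sum_{j=1}^n\Big(\omega-(j-1)\sum_{d\ge j+1}w_d\Big).$$
By (11), the summand on the right for $j<k$ is
$$\omega\Big(1-\frac{j-1}{\max\{j+1,m\}}\Big)\le\omega\Big(\max\Big\{1-\frac jm,\,0\Big\}+\frac2m\Big).$$
The summand for $j=k$ is $\omega$. The sum is thus at most $\omega(m/2+2k/m+1)\le\omega(m/2+6)$. ∎

*Proof of Theorem 1.4.* The second statement is Lemma 3.10. For the first, let $m\to\infty$ in Lemma 3.11. Then $H\to\ln(7/3)$, and
$$\gamma_{\rm lin}\ \ge\ \frac{1+\ln(7/3)-3/14}{1/2+\ln(7/3)}\ =\ 1+\frac4{7+14\ln(7/3)}\ >\ 1.212.\qquad∎$$
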